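# EXTENDED LINEAR MULTI-COMMODITY MULTI-COST NETWORK: A SHORT PROOF FOR THE MAXIMAL FLOW LIMITED COST PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*In an extended network, the cost of crossing a node depends on the edges by which a path enters and leaves it. Tran Quoc Chien and Ho Van Hung approximate the maximal multi-commodity flow of limited cost within a ratio 1+ω in time O(ω⁻²kn³(m+n) ln(m+n+bmax/bmin)). Here n, m and k count nodes, edges and source-target pairs, and bmin and bmax are the extreme path costs. This paper proves that guarantee, without the logarithmic factor, by an algorithm with a fixed number of rounds and one invariant, adapted from the barrier method of Batson, Spielman and Srivastava. Capacities and the cost limit are positive, costs are nonnegative, and 0<ω≤1. The time bounds count arithmetic operations and assume that there are no parallel edges and that paths may revisit nodes. A separate short proof covers the original procedure.*

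## KEYWORDS

*Network, Multi-commodity Flow, Limited Cost, Approximation Algorithm, Barrier Function.*

## 1. INTRODUCTION

Goods in a transport network compete for roads, for junctions and for a common budget, and some turns at a junction are expensive or prohibited. Paper [1] models this by an extended network. Its main result, Theorem 6.1 together with Lemmas 5.1–5.3 there, is that a flow which respects all capacities and the cost limit, and is maximal up to a ratio $1+\omega$, can be found in time

$$O\big(\omega^{-2}kn^3(m+n)\ln(m+n+bmax/bmin)\big). \tag{1}$$

The proof in [1] follows Garg and Könemann [2]. The shortest earlier arguments known to me use multiplicative weights with a single potential, as in [3, 4]. For general capacities such an argument needs weak duality and four further parts:

- an exponential upper bound on the total weight;
- an exponential lower bound on each weight in terms of its load;
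- estimates of logarithms that match these two bounds;
- a bottleneck rule for the step size, with a count of iterations.

Logarithmic potential methods [5, 6] can move the logarithm into an additive term of the iteration count, at the price of root finding, scaling phases and a longer analysis. Faster methods for ordinary networks are listed in [7].

Here the four parts are replaced by one invariant: the sum of the reciprocal slacks stays small. It follows from the convexity of $1/t$. No exponential or logarithm appears, no bottleneck is computed, and termination needs no proof. The resulting bound is smaller than (1) and does not depend on the costs.

The potential and the form of the weights are due to Batson, Spielman and Srivastava [8, Lemmas 3.3 and 3.5]. Lemma 5.1 below is essentially the diagonal case of their upper barrier lemma, as extended in [9, Lemma 19], and it is proved here from scratch. Those papers use two barriers to sparsify a given sum of matrices. The contribution here is the observation that the upper barrier alone, combined with shortest paths, solves the flow problem without any knowledge of the optimum.

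Sections 2 and 3 fix the model, and section 4 states the linear program. Section 5 contains the algorithm and its whole correctness proof. Section 6 gives the running time. It ends with an independent supplement, which proves (1) for the particular procedure of [1].

## 2. EXTENDED LINEAR MULTI-COMMODITY MULTI-COST NETWORK

Let $G=(V,E)$ be a mixed graph with $n$ nodes and $m$ edges, without loops or parallel edges. There are $r$ commodities, all measured in converted units. The data, in the notation of [1], are as follows.

*Capacities.* Edge $e$ has real capacity $ce(e)ze(e)>0$, shared by both directions if $e$ is undirected. Node $v$ has real capacity $cv(v)zv(v)>0$.

*Costs.* A unit of commodity $i$ pays $be_i(e)\in[0,\infty]$ on edge $e$, possibly depending on the direction. It pays $bv_i(v,e,e')\in[0,\infty]$ to pass from $e$ through $v$ to $e'$. An infinite cost is a prohibition.

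For commodity $i$, a path $p=[u,e_1,u_1,\dots,e_h,u_h,e_{h+1},v]$ has cost

$$b_i(p)=\sum_{j=1}^{h+1}be_i(e_j)+\sum_{j=1}^{h}bv_i(u_j,e_j,e_{j+1}).$$

A path may return to a node, as prohibited turns can require, but it does not use an edge twice in the same direction. Let $n_e(p)$ and $n_v(p)$ count the occurrences of $e$ among the $e_j$ and of $v$ among the $u_j$.

## 3. MULTI-COMMODITY FLOWS

Commodity $i$ has source-target pairs $(s_{i,j},t_{i,j})$, $j=1..k_i$. Put $k=k_1+\dots+k_r$. A *route* is a path from some $s_{i,j}$ to $t_{i,j}$, labelled by $(i,j)$, whose cost $b(p)=b_i(p)$ is finite. The set $P$ of routes is finite. Assume that it is nonempty, since otherwise the zero flow is the answer.

A *flow* assigns an amount $x(p)\ge0$ to each route. Its *value* is $\sum_p x(p)$ and its *cost* is $\sum_p b(p)x(p)$.

## 4. MAXIMAL LIMITED COST MULTI-COMMODITY FLOW PROBLEM

Let $B>0$ be the cost limit. The edges, the nodes and the budget, which gets the index $0$, form a set $R$ of $M=m+n+1$ *resources*. One unit on route $p$ consumes the following fractions of them:

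$$a_e(p)=\frac{n_e(p)}{ce(e)ze(e)},\qquad a_v(p)=\frac{n_v(p)}{cv(v)zv(v)},\qquad a_0(p)=\frac{b(p)}{B}.$$

The problem is

$$\sum_{p}x(p)\to\max,\qquad \sum_p a_g(p)x(p)\le1\quad\forall g\in R,\qquad x\ge0. \tag{P}$$

Every route uses an edge, so the optimal value $OPT$ is finite and attained. For weights $y_g\ge0$, $g\in R$, define

$$length_y(p)=\sum_{g}a_g(p)y_g .$$

• **Lemma 4.1** (weak duality). If $length_y(p)\ge\alpha$ for every route $p$, then $\alpha\cdot OPT\le\sum_g y_g$.

*Proof.* For an optimal flow $x^*$,

$$\alpha\cdot OPT\le\sum_p x^*(p)\,length_y(p)=\sum_g y_g\sum_p a_g(p)x^*(p)\le\sum_g y_g.\qquad∎$$

## 5. ALGORITHM

### • IDEAS

Each resource $g$ keeps a stock $\sigma_g$ of unused capacity, called its *slack*. A round adds one full capacity to every stock and then sends flow along one shortest route. The weights sum to little more than $1$, so by Lemma 4.1 each round sends nearly $OPT$ or more. They also ensure that no stock runs out. At the end, the flow is divided by the total supply that each resource has received.

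### • ALGORITHM

◇ **INPUT:** The network, the source-target pairs, the limit $B$, and $\omega>0$.

◇ **OUTPUT:** A feasible solution of (P) with value at least $OPT/(1+\omega)$.

◇ **PROCEDURE**

Set $K=\lceil 3/\omega\rceil$, $x=0$, and $\sigma_g=MK$ for all $g\in R$.

Repeat the following round $MK^2$ times.

1. Add $1$ to every $\sigma_g$.
2. Set
$$Q=\sum_g\frac1{\sigma_g^2},\qquad y_g=\frac1{\sigma_g}+\frac1{Q\sigma_g^2}\quad(g\in R). \tag{2}$$
3. Find a route $p$ with the smallest $length_y(p)$, and call this length $\alpha$.
4. Add $1/\alpha$ to $x(p)$, and subtract $a_g(p)/\alpha$ from each $\sigma_g$.

Return $x/(MK+MK^2)$.

### • PROOF OF ALGORITHM

• **Lemma 5.1.** Throughout the algorithm all slacks are positive, and $\Phi=\sum_g 1/\sigma_g\le 1/K$.

*Proof.* Initially $\Phi=1/K$. Suppose that the claim holds at the start of a round, and let $\sigma_g>1$ be the slacks after step 1. That step lowers $\Phi$ by

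$$\sum_g\frac1{\sigma_g(\sigma_g-1)}\ge Q.$$

So it suffices to show that step 4 keeps the slacks positive and raises $\Phi$ by at most $Q$.

All weights are positive, so $\alpha>0$. Formula (2) gives

$$\sigma_g-\frac1{y_g}=\frac{\sigma_g}{1+Q\sigma_g},$$

a positive number with reciprocal $1/\sigma_g+Q$. The shares $\pi_g=a_g(p)y_g/\alpha$ are nonnegative and sum to $1$. The new slack is

$$\sigma_g'=\sigma_g-\frac{\pi_g}{y_g}=(1-\pi_g)\,\sigma_g+\pi_g\Big(\sigma_g-\frac1{y_g}\Big)>0.$$

By the convexity of $1/t$ for $t>0$, we get $1/\sigma_g'\le 1/\sigma_g+\pi_gQ$. Summing over $g$ finishes the proof. ∎

• **Lemma 5.2.** The returned flow is feasible for (P) and has value at least $OPT/(1+\omega)$.

*Proof.* At the end, $\sigma_g=MK+MK^2-\sum_p a_g(p)x(p)$. This is positive, so the returned flow is feasible.

In every round, $\sum_g y_g=\Phi+1\le1+1/K$. By Lemma 4.1 the round sends $1/\alpha\ge OPT/(1+1/K)$. The returned value is therefore at least

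$$\frac{MK^2}{MK+MK^2}\cdot\frac{OPT}{1+1/K}=\frac{OPT}{(1+1/K)^2}\ge\frac{OPT}{1+3/K}\ge\frac{OPT}{1+\omega}.\qquad∎$$

◇ *Note.* These proofs use only that $P$ is finite and that each vector $(a_g(p))_{g\in R}$ is nonnegative and nonzero. They remain valid if end nodes also consume capacity, if parallel edges are allowed, or if routes are restricted in any way. Such conventions affect only the time needed for step 3.

## 6. ALGORITHM COMPLEXITY

As in [1], an arithmetic operation or a comparison takes unit time.

**Theorem 6.1.** For a network as in sections 2–4 and $0<\omega\le1$, the algorithm returns a flow which satisfies all edge and node capacities, costs at most $B$, and has value at least $OPT/(1+\omega)$. Its running time is

$$O\big(\omega^{-2}\,k\,n^3\,(m+n)\big).$$

In particular, it meets the bound (1).

*Proof.* Lemma 5.2 gives correctness. There are $MK^2=O(\omega^{-2}(m+n))$ rounds. Only the nonzero amounts $x(p)$ are stored, so each round consists of $k$ shortest route computations and $O(m+n)$ other operations. The edge flows of each pair can be accumulated within the same time bound.

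It remains to find a shortest route for one pair $(s_{i,j},t_{i,j})$ in time $O(n^3)$. Paper [1] quotes this bound from earlier work. For completeness, here is the standard construction, which goes back to [10]. Put

$$le(e)=\frac{y_e}{ce(e)ze(e)},\qquad lv(v)=\frac{y_v}{cv(v)zv(v)},\qquad\varphi=\frac{y_0}{B}. \tag{3}$$

Form a digraph with a start vertex, an end vertex, and one vertex for each direction of an edge that commodity $i$ may use. Its arcs are:

- from the start to each $e$ leaving $s_{i,j}$, with length $le(e)+\varphi\, be_i(e)$;
- from $e$ to $e'$ for each permitted turn at a node $v$, with length $lv(v)+le(e')+\varphi\,(bv_i(v,e,e')+be_i(e'))$;
- from each $e$ entering $t_{i,j}$ to the end, with length $0$.

Its simple start-end paths correspond to the routes of the pair, with the same lengths. It has $N=O(n^2)$ vertices and $A=O(n^3)$ arcs. For nonnegative lengths, Dijkstra's algorithm with Fibonacci heaps finds a shortest path in time $O(A+N\log N)$ [11], which here is $O(n^3)$. ∎

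### • THE ORIGINAL PROCEDURE

The proof of the main result is now complete. Theorem 6.1 of [1] can also be read as a statement about the particular procedure given there. This supplement proves that statement, using Lemma 4.1 and the shortest route computation above.

As in [1], let $bmin>0$ and $bmax$, the least and greatest route costs, be given. Let $L$ be an upper bound on $\sum_e n_e(p)+\sum_v n_v(p)+b(p)/bmin$ over all routes. Paper [1] takes $L=m+n+bmax/bmin$, which is valid when routes repeat no edge or node. Otherwise take $L=4m+bmax/bmin$. Put

$$\varepsilon=1-\frac1{\sqrt{1+\omega}},\qquad\delta=\frac{1+\varepsilon}{[(1+\varepsilon)^2L]^{1/\varepsilon}},\qquad T=\log_{1+\varepsilon}\frac{1+\varepsilon}{\delta}.$$

In the notation (3), the procedure starts from $x=0$ and $le(e)=lv(v)=\varphi\cdot bmin=\delta$. While a shortest route $p$ has length $\alpha<1$, it adds $c=1/\max_g a_g(p)$ to $x(p)$ and multiplies each $y_g$ by $1+\varepsilon c\,a_g(p)$. It returns $x/T$.

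This is the procedure as it is analysed in [1]. The initial $\varphi$ is $\delta/bmin$, as in formula (33) there, and $\alpha$ is tested before flow is sent. The final cancellation of opposite edge flows plays no part in that analysis and is omitted.

**Theorem 6.2.** For $0<\omega\le1$, with $bmin>0$ and $bmax$ given, this procedure returns a feasible solution of (P) with value at least $OPT/(1+\omega)$, in time (1).

*Proof.* Feasibility and termination are shown as in [2]. Let $\lambda_g=\sum_p a_g(p)x(p)$. Since $1+\varepsilon\theta\ge(1+\varepsilon)^\theta$ for $0\le\theta\le1$, the weight $y_g$ has grown by a factor of at least $(1+\varepsilon)^{\lambda_g}$. Each of $le(e)$, $lv(v)$ and $\varphi\cdot bmin$ starts at $\delta<1$. It grows only when it is at most $\alpha<1$, and then by a factor of at most $1+\varepsilon$. Hence $\delta(1+\varepsilon)^{\lambda_g}\le1+\varepsilon$, so $\lambda_g\le T$ and $x/T$ is feasible. Every iteration adds $1$ to some $\lambda_g$. There are therefore at most $MT=O(\omega^{-2}M\ln L)$ iterations, which gives (1).

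For the value, use a charging argument in the manner of dual fitting for greedy set cover [12]. Start with $z=0$. When an iteration changes $y$ into $y'$, add $(y'-y)/\alpha$ to $z$. This adds exactly $\varepsilon c$ to $\sum_g z_g$, so at the end $\sum_g z_g=\varepsilon F$, where $F$ is the value of $x$.

Consider any route, with lengths $\ell$ and $\ell'$ under $y$ and $y'$. As $\alpha\le\ell\le\ell'$, its $z$-length grows by

$$\frac{\ell'-\ell}{\alpha}\ge\frac{\ell'-\ell}{\ell}\ge\ln\ell'-\ln\ell .$$

Its $y$-length is at most $\delta L$ at the start and at least $1$ at the end. So its final $z$-length is at least $\ln(1/(\delta L))$, and Lemma 4.1 gives

$$OPT\cdot\ln\frac1{\delta L}\le\varepsilon F.$$

Put $H=\ln((1+\varepsilon)^2L)$. Then $T=H/(\varepsilon\ln(1+\varepsilon))$ and $\ln(1/(\delta L))=H/\varepsilon-\ln((1+\varepsilon)L)\ge(1-\varepsilon)H/\varepsilon$. Since $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2$,

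$$\frac FT\ge(1-\varepsilon)\frac{\ln(1+\varepsilon)}{\varepsilon}\,OPT\ge(1-\varepsilon)^2\,OPT=\frac{OPT}{1+\omega}.\qquad∎$$

## 7. CONCLUSIONS

The approximation theorem for maximal flow of limited cost follows from weak duality and the single invariant $\sum_g1/\sigma_g\le1/K$. Edge capacities, node capacities and the cost limit are handled by the same argument. The algorithm of section 5 runs for exactly $(m+n+1)\lceil3/\omega\rceil^2$ rounds, never needs $bmin$ or $bmax$, and also accepts routes of zero cost.
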